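# Where Quantization Stops Being Optimal: The Vector Uniform Noise Channel With Peak Amplitude and Cost Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does quantization remain optimal when the additive uniform noise channel has more than one dimension? In one dimension, a peak amplitude constraint and a concave cost lead to a finitely supported capacity-achieving input. We take the noise uniform on a convex body $K\subset\mathbb R^d$ and confine the input to a dilate $rB$ of a convex body $B$. The scalar statement then holds for all $r$ exactly when $K$ and $B$ are parallelepipeds with parallel edges. For every other pair it fails at all large $r$, for a suitable affine cost and all small budgets. If $B=K$, every $r>1$ is large enough.

When $K=B$ is the $L_1$ ball in dimension $d\ge3$ and there is no cost, we locate a phase transition exactly. The $2d$ vertices achieve capacity if and only if $r\le1/(d-1)$, and for $1/(d-1)<r\le1$ the optimal input has an atomless part. When $K=B$ is the nonnegative part of the $L_1$ ball, $d\ge2$ and the cost is $\|x\|_1^\alpha$, there is an atomless part for every amplitude, exponent $\alpha>0$ and positive budget.

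## I. Introduction

Peak amplitude constraints often make the capacity-achieving input of a scalar channel discrete [1]–[4]. For uniform noise, Oettli [2] found this input explicitly. Stapmanns, Dias, Eilers and Pfister [5] added the cost $x^\alpha$ and discovered a phase transition. A concave cost keeps the input on Oettli's finite grid, while an active, strictly convex cost spreads it over the whole interval. Their extended paper [6] covers more general costs, and Zhang [7] solved the scalar problem under a power constraint alone. For vector channels, the known structure results mostly concern Gaussian noise [8]–[10]. The authors of [5] propose extending their analysis to higher dimensions, with the input in an $L_1$ ball.

Which vector channels keep the discrete phase? And what happens on the $L_1$ ball? We answer the first question for uniform noise on an arbitrary convex body: discreteness for all concave costs and all amplitudes characterizes products of scalar channels, up to a linear change of coordinates. For the second, we take the noise uniform on an $L_1$ ball as well. We find the exact amplitude at which the optimal input first ceases to be discrete in dimension $d\ge3$. This transition needs no cost constraint, and it does not occur for $d\le2$.

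## II. Problem statement

Let $K,B\subset\mathbb R^d$ be convex bodies, i.e. compact convex sets with nonempty interior. We consider
$$Y=X+N,\qquad N\sim\mathrm{Uniform}(K),\qquad X\in D:=rB,$$
with $r>0$ and $N$ independent of $X$. The input distribution $\mu$ must also satisfy $\langle c\rangle\le\bar c$, where $c$ is continuous on $D$, $\bar c>\min_Dc$, and $\langle\cdot\rangle$ is the mean under $\mu$. "No cost" means $c\equiv0$.

We write $\mu^*$ for the capacity-achieving input. A distribution is *discrete* if its support is finite. Its *atomless part* is what remains after all point masses are removed. We call the channel *quantizing at $r$* if $\mu^*$ is discrete for every concave cost and every budget.

With $|K|$ the volume of $K$, put
$$q(y):=\mu\{x:y\in x+K\},\qquad f:=-\log q\in[0,\infty].$$
The output density is $q/|K|$. The marginal information density and the mutual information are
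$$i(x;\mu)=\frac1{|K|}\int_{x+K}f(y)\,dy,\qquad I(\mu)=\langle i\rangle\le\log\frac{|D+K|}{|K|}.$$

We will slice these integrals along lines. For a unit vector $v$, let $\Omega\subset v^\perp$ be the interior of the projection of $K$. Over $z\in\Omega$, the *chord* of $K$ is $z+[u_-(z),u_+(z)]v$. It runs from its *rear* endpoint to its *front* endpoint. The functions $u_+$ and $-u_-$ are concave, and so is the length $w:=u_+-u_-$. Let $w_{\min}(v)$ and $w_{\max}(v)$ be the infimum and supremum of $w$. We call $K$ a *prism along $v$* if $w$ is constant.

If $f$ is bounded on the region swept by $x+sv+K$, Fubini's theorem gives, for almost every $s$,
$$|K|\,\frac{d}{ds}\,i(x+sv)=\int_\Omega\log\frac{q(\text{rear})}{q(\text{front})}\,dz,\tag{1}$$
where the endpoints are those of the chords of $x+sv+K$.

## III. Results

We need Smith's conditions for inputs restricted to a compact subset of $D$. Since $i$ can be infinite here, we include the short standard proof.

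**Theorem 1 (Optimality conditions; after Smith [1]).** *Let $T\subseteq D$ be compact, with $\min_Tc<\bar c$. Among the feasible distributions on $T$, exactly one maximizes $I$. A feasible $\mu$ on $T$ is this maximizer if and only if, for some $\lambda\ge0$,*
$$i(x;\mu)\le I(\mu)+\lambda\,(c(x)-\bar c)\qquad\text{for all }x\in T.\tag{2}$$
*In that case equality holds $\mu$-almost everywhere, and the support $S$ satisfies*
$$S+K=T+K,\qquad \operatorname{conv}S=\operatorname{conv}T.\tag{3}$$

*Proof.* Weak convergence of inputs implies almost everywhere convergence of $q$, because $\partial K$ is a null set. Hence $I=-|K|^{-1}\int q\log q$ is weakly continuous. It is strictly concave, because the Fourier transform of $\mathbf 1_K$ is nonzero on a dense set, so that $q$ determines $\mu$. This gives existence and uniqueness.

By Slater's condition, the maximizer also maximizes $I-\lambda\langle c\rangle$ for some $\lambda\ge0$ with $\lambda(\langle c\rangle-\bar c)=0$. For $\mu_t=(1-t)\mu+t\delta_x$, Gibbs' inequality gives $I(\mu_t)\ge(1-t)I(\mu)+t\,i(x;\mu_t)$. So $i(x;\mu_t)$ is at most the right side of (2), and Fatou's lemma gives (2) as $t\to0$. Conversely, (2) implies $I(\nu)\le\int i(x;\mu)\,d\nu\le I(\mu)$ for every feasible $\nu$. Taking $\nu=\mu$ gives the equality statement.

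Finally, (2) makes $i$ finite on $T$. Thus $q>0$ almost everywhere on $x+K$ for each $x\in T$, and the closed set $S+K$ contains $T+K$. Comparing support functions gives the second part of (3). ∎

**Theorem 2 (Main Theorem).**

**I.** *If $K$ and $B$ are parallelepipeds with parallel edges, the channel is quantizing at every $r$. In coordinates where $K=[0,1]^d$ and $D=\prod_j[0,r_j]$, the support for any concave cost lies in*
$$S_0:=\prod_{j=1}^d\Big([0,r_j]\cap(\{0,r_j\}+\mathbb Z)\Big).$$

**IIa.** *If $B$ is not a polytope, $\mu^*$ is not discrete for any $r$, cost or budget.*

**IIb.** *If $B$ is a polytope and Case I does not apply, then $B$ has an edge $E_0$ along whose direction $v$ the body $K$ is not a prism. Fix any such edge, any $\alpha\in(0,1]$, and any*
$$r>w_{\min}(v)/\operatorname{length}(E_0).\tag{4}$$
*If $B=K$, every $r>1$ satisfies (4). Let $\ell_0\ge0$ be an affine function on $D$ that vanishes exactly on $E:=rE_0$. Then there is $\eta>0$ such that the atomless part of $\mu^*$ has mass at least $\eta$ whenever*
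$$c=\ell^\alpha\ \text{ with $\ell$ affine},\qquad \ell\ge0\ \text{ and }\ |\ell-\ell_0|<\eta\ \text{ on }D,\qquad \max_Ec<\bar c<\eta .$$

**III.** *Let $K$ and $B$ be polytopes. If $w_{\min}(v)>0$ for every edge direction $v$ of $B$, then for all sufficiently small $r$ the channel is quantizing, with $\mu^*$ supported on the vertices of $D$. Otherwise it is quantizing at no $r$.*

Thus the channel is quantizing at arbitrarily large $r$ only in Case I. If $B=K$ is a zonotope, i.e. a sum of segments, the condition in Case III holds. A regular hexagon, for example, is quantizing at small $r$ and at no $r>1$.

The $L_1$ ball is a parallelepiped only for $d\le2$. For $K=B$ equal to this ball and $d\ge3$, the chords parallel to $e_1-e_2$ become arbitrarily short near $e_3$. So at every $r$ some affine cost destroys discreteness. The next theorem describes what happens without a specially chosen cost.

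**Theorem 3 ($L_1$ balls).** *Let $K=B=\{\|x\|_1\le1\}$ with $d\ge3$ and no cost.*

**a)** *If $r\le1/(d-1)$, then $\mu^*$ is uniform on the $2d$ vertices $\pm re_j$.*

**b)** *If $r>1/(d-1)$, then $\mu^*$ is not supported on the vertices. If also $r\le1$, it has no atoms outside the vertices, and its atomless part is nonzero.*

*Now let $K=B=\{x\ge0:\|x\|_1\le1\}$ with $d\ge2$ and $c(x)=\|x\|_1^\alpha$.*

**c)** *For all $r,\alpha,\bar c>0$, the input $\mu^*$ has no atoms outside the vertices, and its atomless part is nonzero.*

For $d=1$, the setting of c) is the channel of [5] up to scaling and translation. Its discrete phase therefore disappears completely in every higher dimension.

### Proof of Case I

Let $\mu$ be optimal on $T=S_0$. Theorem 1 applies because a concave cost attains its minimum at a vertex of $D$.

Cut $D+K$ by the hyperplanes $y_j\in\{0,r_j\}+\mathbb Z$. On each open cell $q$ is constant. It is positive there, because the cell lies in $x+K$ for some $x\in S_0$ and $i(x)<\infty$. Hence $i$ is continuous on $D$ and, by (1), affine in each coordinate on each cell of the grid $S_0$. This is the vector form of the piecewise linearity used in [5].

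On such a cell, $i-\lambda c$ is convex in each coordinate, so it is largest at a corner. Thus (2) extends from $S_0$ to $D$. ∎

### Proof of Case IIa

By (3), $D=\operatorname{conv}S$, so $S$ is infinite. ∎

### Proof of Case IIb

Here $d\ge2$. We first find the edge.

**Lemma 4 (Prism directions).** *If $K$ is a prism along every edge direction of a polytope $B$, then $K$ and $B$ are parallelepipeds with parallel edges.*

*Proof.* If $w$ is constant, then $u_\pm$ are both convex and concave, hence affine. In suitable affine coordinates, $K=K_0\times[0,1]$ and $v=(0,1)$. In particular, every point of $K$ lies on a nondegenerate segment in $K$ parallel to any given prism direction.

A direction $(\xi,1)$ with $\xi\ne0$ fails this test at $(p,0)$, where $p$ maximizes $\xi\cdot p$ over $K_0$. So all other prism directions are parallel to $K_0$, and they are prism directions of $K_0$. By induction on $d$, if the prism directions span $\mathbb R^d$, then $K$ is a parallelepiped and they are its $d$ edge directions.

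The edge directions of $B$ span $\mathbb R^d$, so this applies. Use them as axes. The cone of $B$ at each vertex is then an orthant, and $B$ is a box. ∎

If $B=K$ is a polytope, $w$ extends continuously to $\overline\Omega$, and $E_0$ is itself a chord. Hence $w_{\min}(v)\le\operatorname{length}(E_0)$, which proves the assertion about $r>1$.

The next lemma says that an atom which is free to move must have neighbors whose noise bodies touch its own.

**Lemma 5 (Balance at an atom).** *Let $\mu^*$ have an atom of mass $m$ at $a$, and let $a\pm tv\in D$ for small $t$. Let $c$ be concave, or differentiable at $a$. For $z\in\Omega$, let $y^\pm=a+z+u_\pm(z)v$, and let $q^\pm(z)\in[m,1]$ be the limits of $q$ at $y^\pm$ from inside the chord. On the same line, let $\tau^+(z)$ be the mass of the inputs whose chord begins at $y^+$, and $\tau^-(z)$ the mass of those whose chord ends at $y^-$. Then*
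$$\int_\Omega\left(\frac{m-\tau^+(z)}{q^+(z)}+\frac{m-\tau^-(z)}{q^-(z)}\right)dz\le0.\tag{5}$$

*Proof.* Since (2) is an equality at $a$,
$$i(a+tv)+i(a-tv)-2i(a)\le o(t)\qquad(t\downarrow0).$$
Write the left side as $|K|^{-1}\int_\Omega\Delta_t(z)\,dz$, where $\Delta_t(z)$ is the contribution of one line. We have $f\ge0$ everywhere and $f\le\log(1/m)$ on $a+K$. Hence $\Delta_t\ge-2t\log(1/m)$.

On each line $q$ is a mixture of indicators of intervals. So it also has limits $q^\pm_{\rm out}$ at $y^\pm$ from outside, and $q^\pm-q^\pm_{\rm out}\ge m-\tau^\pm$. Therefore
$$\lim_{t\downarrow0}\frac{\Delta_t}{t}=\sum_\pm\log\frac{q^\pm}{q_{\rm out}^\pm}\ge\sum_\pm\Big(1-\frac{q^\pm_{\rm out}}{q^\pm}\Big)\ge\sum_\pm\frac{m-\tau^\pm}{q^\pm},$$
where the limit may be $+\infty$. Fatou's lemma gives (5). ∎

Let $\Gamma$ be the set of vectors $\xi$ such that the chord of $\xi+K$ begins where the chord of $K$ ends, on a set of lines parallel to $v$ of positive measure. By Fubini's theorem, for almost every $z$ only inputs in $a\pm\Gamma$ contribute to $\tau^\pm(z)$.

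**Lemma 6 (Contacts).** *Each line parallel to $v$ contains at most one point of $\Gamma$. On $\mathbb Rv$, this point can only be $w_{\max}v$. If $\xi\in\Gamma$, then $K$ has two parallel $(d-1)$-dimensional faces with a unit normal $n$ such that $n\cdot v\ne0$ and $|n\cdot\xi|$ is the width of $K$ in direction $n$.*

*Proof.* Write $\xi=\xi'+sv$ with $\xi'\perp v$. If $\xi\in\Gamma$, the concave function $u_+(z)-u_-(z-\xi')$ equals $s$ on a subset of $\Omega\cap(\xi'+\Omega)$ of positive measure. A level set below the supremum of a concave function lies in the boundary of a convex set and is null. So $s$ is the maximum, which proves the first two claims.

It also follows that $K$ and $\xi+K$ have disjoint interiors. A separating hyperplane contains their intersection, whose projection along $v$ has positive measure. This gives the last claim. ∎

We also need a bound on the slope of $i$ that is uniform over all inputs. It follows from a covering argument of Hardy–Littlewood type.

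**Lemma 7 (Slope bound).** *For each unit vector $v$ there is a constant $C=C(K,D,v)$ with the following property. For every $\mu$ on $D$ there is a function $H_v\ge0$ with $\int H_v\,d\mu\le C$ and*
$$i(x;\mu)\le i(x+tv;\mu)+tH_v(x)\qquad(x\in D,\ t>0).$$

*Proof.* Let $g(x,z)$ be the infimum of $q$ on the chord $x+z+[u_-(z),u_+(z)]v$. It is upper semicontinuous, as $q$ is. Put $H_v(x)=|K|^{-1}\int_\Omega\log(1/g(x,z))\,dz$. The displayed inequality holds because $(x+K)\setminus(x+tv+K)$ meets each chord in length at most $t$.

Let $s,\varepsilon\in(0,1]$. Fix a line parallel to $v$, and mark $O(1/\varepsilon)$ points with spacing $\varepsilon$ on its intersection with $D+K$. Call a point *low* if $q<s$ there.

Fix a marked point $\gamma$. For each low point $y\ge\gamma$, the inputs whose chord contains $[\gamma,y]$ have mass at most $q(y)<s$. These sets are nested, so their union has mass at most $s$. The same holds for $y\le\gamma$. Thus the inputs whose chord has length at least $\varepsilon$ and contains a low point have mass $O(s/\varepsilon)$.

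The set $\{w<\varepsilon\}$ has measure $O(\varepsilon)$. Indeed, for fixed $z_0\in\Omega$ and $\varepsilon<w(z_0)$, concavity gives $w\ge\varepsilon$ on $z_0+(1-\varepsilon/w(z_0))(\Omega-z_0)$. Integrating over the lines and taking $\varepsilon=\sqrt s$, we obtain
$$(\mu\otimes dz)\{g<s\}=O(\sqrt s)$$
uniformly in $\mu$. Integration against $ds/s$ over $(0,1)$ bounds $\int H_v\,d\mu$. ∎

Identify $E$ with $[0,L]$, so that $L>w_{\min}$ by (4). Let $\nu$ be the optimal input on $T=E$ with no cost. The rest of the proof has three steps. *Step A* shows that $\nu$ is not discrete. *Step B* shows that for small budgets $\mu^*$ is close to $\nu$ and has nearly all its mass exactly on $E$. *Step C* confines nearly all the mass of its atoms to a fixed finite set.

*Step A.* We adapt the gap argument that [5] uses for convex costs. Suppose that $\nu$ is discrete. By (3), it has atoms at $0$ and $L$, and $f$ is bounded on $E+K$. Choose consecutive atoms with $s_1\le w_{\min}<s_2$. On $(s_1,s_2)$, equation (1) reads
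$$|K|\,i'(s)=\int_\Omega\log\frac{\nu[s-w(z),s]}{\nu[s,s+w(z)]}\,dz .$$
There is no mass in the gap, so the numerator is nonincreasing in $s$ and the denominator is nondecreasing. The numerator loses the atom at $0$ when $s$ passes $w(z)$. As $w$ is continuous and not constant, this happens inside the gap for a nonempty open set of $z$.

Thus $i$ is concave and not affine on $[s_1,s_2]$. It exceeds $i(s_1)=i(s_2)=I(\nu)$ in between, contradicting (2).

*Step B.* Suppose that no $\eta$ works. Then there are costs $c_k=\ell_k^\alpha$ with $\ell_k\to\ell_0$, and budgets $\max_Ec_k<\bar c_k\to0$, whose optimal inputs $\mu_k$ have atomless parts of vanishing mass. Let $\lambda_k$ be the multipliers.

Every weak limit of the $\mu_k$ is supported on $E$. Moreover $I(\mu_k)\ge I(\nu)$, because $\nu$ is feasible. Continuity and uniqueness give $\mu_k\to\nu$.

For $x\in D\setminus E$ we have $x+K\not\subseteq E+K$, so $i(x;\nu)=\infty$. By Fatou's lemma $i(x;\mu_k)\to\infty$, and (2) forces $\lambda_k\to\infty$.

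For each face $F\not\subseteq E$ of $D$, including $D$ itself, choose a unit vector $v_F$ pointing from a relative interior point of $F$ to a point of $E$. Every $x$ in the relative interior of $F$ has $x+tv_F\in D$ for small $t>0$. The slope of $\ell_0$ along $v_F$ is negative. Hence there is $\kappa>0$ such that, for all large $k$ and all such $F$, $x$ and $t$,
$$c_k(x+tv_F)\le c_k(x)-\kappa t .$$
At $\mu_k$-almost every such $x$, condition (2) is an equality. Lemma 7 then gives
$$\lambda_k\kappa t\le i(x;\mu_k)-i(x+tv_F;\mu_k)\le tH_{v_F}(x).$$
Divide by $t$, integrate, and sum over the finitely many faces. We get
$$\beta_k:=\mu_k(D\setminus E)=O(1/\lambda_k)\to0 .$$

*Step C.* Put $G:=[0,L]\cap(\{0,L\}+w_{\max}\mathbb Z)$. We claim that the atoms of $\mu_k$ in $E\setminus G$ have total mass $O(\beta_k^{1/4})$. We drop the index $k$ and note that $\beta>0$ by (3).

For an atom $s\in E$ of mass $m(s)$, let $\varepsilon(s)$ be the mass of $\big((s+\Gamma)\cup(s-\Gamma)\big)\setminus E$. By Lemma 6, each input is counted for at most two values of $s$. Hence $\sum_s\varepsilon(s)\le2\beta$. Call $s$ *exceptional* if
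$$\varepsilon(s)>\beta^{1/2}m(s),\quad\text{or}\quad\mu[s,s+w_{\max})<\beta^{1/4},\quad\text{or}\quad\mu(s-w_{\max},s]<\beta^{1/4},$$
where the intervals lie on the line through $E$.

Atoms of the first kind have total mass at most $2\beta^{1/2}$. In each half-open interval of length $w_{\max}$, atoms of the second kind have total mass at most $\beta^{1/4}$, and so do those of the third kind. The exceptional mass is therefore $O(\beta^{1/4})$.

Consider a residue class modulo $w_{\max}$ that avoids $G$ and contains an atom. Let $s\in(0,L)$ be its heaviest atom, and put $\Omega^*=\{w=w_{\max}\}$. By Lemma 6, for almost every $z$,
$$\tau^\pm(z)\le\varepsilon(s)+m(s)\mathbf 1_{\Omega^*}(z).$$
On $\Omega^*$ we have $q^+\ge\mu[s,s+w_{\max})$ and $q^-\ge\mu(s-w_{\max},s]$. If $s$ were not exceptional, the integral in (5) would be at least
$$2m(s)\Big((1-\beta^{1/2})\,|\Omega\setminus\Omega^*|-\beta^{1/4}|\Omega^*|\Big).$$
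Since $K$ is not a prism along $v$, we have $|\Omega\setminus\Omega^*|>0$. The expression is then positive for small $\beta$, contradicting (5).

So the heaviest atom of each such class is exceptional. Each class has at most $L/w_{\max}+1$ points in $E$, which proves the claim.

The mass outside $E$, the atomless mass, and the mass of the atoms in $E\setminus G$ all tend to zero. Thus $\mu_k(G)\to1$. As $G$ is finite, $\nu(G)=1$, which contradicts Step A. ∎

### Proof of Case III

For $d=1$, Case I gives the claim when $r$ is small, so let $d\ge2$. If $w_{\min}(v)=0$ for an edge direction of $B$, then $K$ is not a prism along $v$, and (4) holds for every $r$. Case IIb applies.

Suppose instead that $w_{\min}(v)>0$ for each edge direction. As $K$ is a polytope, $u_\pm$ are Lipschitz on $\overline\Omega$. On a line parallel to $v$, corresponding endpoints of the nonempty chords of $x+K$, $x\in D$, therefore differ by $O(r)$. Each of these chords has length at least $w_{\min}(v)$.

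For small $r$, all chords on the line thus share a point, and $f$ is nondecreasing away from that point on both sides. The integral of $f$ over the chord of $x+sv+K$ is then convex in $s$. So for every $\mu$, the function $i$ is convex on $D$ along each edge direction, with $+\infty$ allowed as a value.

Let $\mu$ be optimal on the vertex set of $D$. A relative interior point of a face of positive dimension lies on a segment that is parallel to an edge and ends in faces of lower dimension. On this segment $i-\lambda c$ is convex. By induction on the dimension of the face, (2) holds on all of $D$. ∎

### Proof of Theorem 3 b) and c)

An atom $a$ that is not a vertex satisfies $a\pm tv\in D$ for some $v$ and all small $t$. In both settings the cost is differentiable at $a$.

A simplex of dimension $d\ge2$ has no parallel facets, so $\Gamma$ is empty in c). If $B=K$ and $r\le1$, then $|n\cdot(x-a)|$ is strictly less than the width of $K$ in direction $n$, whenever $x\in D$ and $n\cdot v\ne0$. So $a\pm\Gamma$ misses $D$ in b). In either case $\tau^\pm=0$ almost everywhere, contradicting (5).

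It remains to exclude inputs supported on the vertices. In b), the point $y=\frac{1+r}d(1,\dots,1)$ lies in $D+K$. For $r>1/(d-1)$, its $L_1$ distance to the nearest vertex of $D$ is $1+2\big(r-\frac{1+r}d\big)>1$. This violates (3).

In c), suppose that $\mu^*$ is supported on the vertices. By (3), each $re_j$ has a mass $m_j>0$, and $f$ is bounded on $D+K$. Move along $x(s)=se_1+(r-s)e_2$, $0<s<r$, where the cost is constant. On a line parallel to $e_1-e_2$, inside $D+K$,
$$q=q_0+m_1\mathbf 1\{y_1\ge r\}+m_2\mathbf 1\{y_2\ge r\},$$
with $q_0$ depending only on the line. Writing $t=y_1+y_2$, we get
$$q(\text{rear})=q_0+m_2\mathbf 1\{s\le t-r\},\qquad q(\text{front})=q_0+m_1\mathbf 1\{s\ge2r-t\}.$$
Their ratio is nonincreasing in $s$. It jumps on the lines with $r<t<2r$, which have positive measure among those meeting $x(s)+K$. By (1), $i(x(s))$ is concave and not affine. This contradicts (2), which is an equality at both ends. ∎

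### Proof of Theorem 3 a)

Let $\mu$ be uniform on the vertices. Then $q=\mathcal N/(2d)$, where $\mathcal N(y)$ counts the vertices within $L_1$ distance $1$ of $y$. Put
$$\theta(y):=\tfrac12(\|y\|_1-1+r),\qquad J(m):=\log(1+1/m).$$
The distances from $y$ to the two vertices $\pm re_j$ are $1+2\theta$ and $1+2\theta-2\min(|y_j|,r)$. Hence $\mathcal N=2d$ for $\theta\le0$, and
$$\mathcal N(y)=\#\{j:|y_j|\ge\theta(y)\}\qquad\text{for }0<\theta(y)\le r.\tag{6}$$
In the latter range $\|y\|_1-d\theta=1-r-(d-2)\theta\ge0$. So $\mathcal N\ge1$ on $D+K$, and $i$ is Lipschitz on $D$.

The function $i$ is invariant under permutations and sign changes of the coordinates. We must therefore show that $i(x)\le i(re_1)$ for $x\ge0$. *Step A* treats the first axis, and *Step B* moves every point onto it.

*Step A: $i(te_1)$ is nondecreasing on $[0,r]$.*

Let $0<t<r$ and $\theta_\pm=(r\pm t)/2$. Describe a line parallel to $e_1$ by $a_k=|y_k|$, $k\ge2$. The chord of $te_1+K$ has endpoints $y_1=t\pm h$, where $h=1-\sum a_k$. At the front $\theta=\theta_+$, and at the rear $\theta=\max\{\theta_-,\theta_+-h\}$.

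Let $M(\gamma)=\#\{k\ge2:a_k\ge\gamma\}$, and let $M_k(\gamma)$ be the same count with index $k$ omitted. By (6), the quantity
$$\mathcal N_\gamma:=M\big(\max\{\gamma,\theta_+-h\}\big)+\mathbf 1\{h\ge r-\gamma\}$$
equals $\mathcal N(\text{front})$ at $\gamma=\theta_+$ and $\mathcal N(\text{rear})$ at $\gamma=\theta_-$. If $h\le r-\gamma$, its first term is positive, because $\sum a_k=1-h\ge(d-1)(r-h)$. So $\mathcal N_\gamma\ge1$ throughout.

Let $\gamma$ decrease from $\theta_+$ to $\theta_-$. By (1), it suffices to show that the upward jumps of $\log\mathcal N_\gamma$ outweigh the downward jumps after integration over the lines. Simultaneous jumps occur only on a null set.

A downward jump occurs at $\gamma=r-h$. Its size is
$$J(M(\gamma))\le\sum_k\mathbf 1\{a_k\ge\gamma\}\,J(1+M_k(\gamma)).$$
Here $a_k\ge\gamma$ is equivalent to $\sum_{j\ne k}a_j\le1-r$. Using $\gamma$ in place of $a_k$ as a variable, the total loss is at most
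$$\sum_{k=2}^d\int_{\theta_-}^{\theta_+}d\gamma\int_{\sum_{j\ne k}a_j\le1-r}J(1+M_k(\gamma))\prod_{j\ne k}da_j.\tag{7}$$

An upward jump of size $J(1+M_k(\gamma))$ occurs at $\gamma=a_k$ whenever $h>r-\gamma$. This condition reads $\sum_{j\ne k}a_j<1-r$. These jumps alone contribute exactly (7), which proves Step A.

*Step B: merging two coordinates does not decrease $i$.*

Fix $x\ge0$ with $\|x\|_1<r$, and put
$$n=d-2,\qquad\rho=x_1+x_2,\qquad\delta=\tfrac12(r-\|x\|_1),\qquad b=1-r+\delta>nr .$$
We show that $i(x(s))$ is convex on $[0,\rho]$, where $x(s)=(s,\rho-s,x_3,\dots,x_d)$.

For $z=(z_3,\dots,z_d)\in\mathbb R^n$, with $z_k^+=\max(z_k,0)$, define
$$\sigma(z)=\sum_k\min(z_k^+,x_k),\qquad\Phi(z)=\|z\|_1-\sigma(z)=\sum_k\operatorname{dist}(z_k,[0,x_k]).$$
The volume of $\{\Phi\le t\}$ is
$$V(t)=\sum_{A\subseteq\{3,\dots,d\}}\frac{(2t)^{|A|}}{|A|!}\prod_{k\notin A}x_k .$$
This is a polynomial with nonnegative coefficients and leading term $(2t)^n/n!$.

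In direction $e_1-e_2$, the front endpoints of the chords of $x(s)+K$ are
$$y(s)=(s+p,\ \rho-s-p',\ z),$$
where $p,p'\ge0$ and
$$p+p'=1-\sum_k|z_k-x_k|=b+\delta+\rho+\sigma(z)-\Phi(z).\tag{8}$$
The rear endpoint on the same line is $y(\rho-s)$ with its first two coordinates exchanged. So by (1), the derivative of $i(x(s))$ is a positive constant times $F(s)-F(\rho-s)$, where
$$F(s):=-\iint\log\mathcal N(y(s))\,dp\,dz .$$
It suffices to prove $F'(s)+F'(\rho-s)\ge0$.

From (8) we compute
$$\theta(y(s))=\delta+\sigma(z)+\max\{s,\rho-p'\}\in(0,r).$$
We follow the jumps of (6) as $s$ increases. The jump times have densities under $dp\,dz$, as the two cases below show. Thus $F$ is absolutely continuous, and $F'=P-Q$ with a gain rate $P$ and a loss rate $Q$.

*Losses.* While $s<\rho-p'$, the level $\theta$ is constant and $0<y_2<\theta$. The only possible jump occurs when $y_1$ reaches $\theta$. By (8), this happens when $\Phi(z)=b+s$. The jump lowers $-\log\mathcal N$ by at most $\log2$, and $p'$ ranges over a set of length at most $\rho-s$. Hence
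$$Q(s)\le(\rho-s)\,V'(b+s)\log2.\tag{9}$$

*Gains.* While $s>\rho-p'$, we have $\theta=\delta+\sigma(z)+s$, and both $y_1-\theta$ and $|y_2|-\theta$ are constant. A jump occurs when $\theta$ reaches some $|z_k|$. It raises $-\log\mathcal N$ by $J(m)$, where $m$ counts the other coordinates whose modulus exceeds $\theta$. At such a point $z_k\notin[0,x_k]$. So $\sigma$ does not depend on $z_k$ locally, and $ds=d|z_k|$.

We keep only the jumps with $y_1>\theta$. For these, form $z'$ from $z$ by replacing $z_k$ with $\operatorname{sign}(z_k)\,y_1$. Then $\sigma(z')=\sigma(z)$ and $dp=d|z'_k|$, and (8) gives $|y_2|=b+s-\Phi(z')$. For fixed $s$ and $k$, this substitution is a bijection onto
$$\{z':\Phi(z')<b+s,\ \ |z'_k|>\theta=\delta+\sigma(z')+s\}.$$
Let $M$ be the number of coordinates of $z'$ whose modulus exceeds $\theta$. Summing over $k$ yields
$$P(s)\ge\int_{\Phi(z')<b+s,\ M\ge1}M\,J\big(M+\mathbf 1\{b+s-\Phi(z')>\theta\}\big)\,dz'.$$

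For $M\ge1$ we have $MJ(M)\ge\log2$ and $MJ(M+1)\ge\log\frac32$. Since $\theta<r$, we have $M\ge1$ outside $[-r,r]^n$. If $\Phi(z')>b$, the indicator vanishes because $s<\theta$, and $z'$ lies outside that cube because $b>nr$. Therefore
$$P(s)\ge\big(V(b+s)-V(b)\big)\log2+\big(V(b)-(2r)^n\big)\log\tfrac32.\tag{10}$$

*Comparison.* Put $\omega=1-1/n\ge0$. The form of $V$, together with $b>nr$ and $s\le r$, gives
$$V(b+s)-V(b)\ge sV'(b),\qquad V(b)\ge\frac{(2nr)^n}{n!}\ge n(2r)^n,\qquad V(b)\ge\frac bnV'(b)\ge rV'(b),$$
and
$$\frac{V'(b+s)}{V'(b)}\le\Big(1+\frac s{nr}\Big)^{n-1}\le e^{\omega s/r}\le1+(e-1)\frac{\omega s}r .$$
Insert these bounds into (9) and (10), and use $s(\rho-s)\le r^2/4$:
$$P(s)+P(\rho-s)\ge V'(b)\Big(\rho\log2+2\omega r\log\tfrac32\Big),$$
$$Q(s)+Q(\rho-s)\le V'(b)\Big(\rho\log2+\tfrac{e-1}2\,\omega r\log2\Big).$$
Since $\frac{e-1}2\log2<\log2<2\log\frac32$, the gains dominate. So $i(x(s))$ is convex.

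By symmetry, $i(x)\le i(x_1+x_2,0,x_3,\dots,x_d)$. Repeating this for the other coordinates and applying Step A gives
$$i(x)\le i(\|x\|_1e_1)\le i(re_1)=I(\mu).$$
Continuity extends the bound to $\|x\|_1=r$. Hence (2) holds with $\lambda=0$. ∎

The convex half of the scalar dichotomy also fails in higher dimensions, even for cubes. To show this, we read a cost off the information density, a device found in [11].

**Proposition 8 (Convex cost without full support).** *Let $d\ge2$ and $K=D=[0,1]^d$. There are a smooth, strictly convex cost, increasing in each coordinate, and a budget making the constraint active, such that the support of $\mu^*$ is exactly the union of the edges of $D$.*

*Proof.* Draw the coordinates of $X$ independently from $\frac23\delta_0+\frac13\delta_1$. With probability $\varepsilon$, replace one uniformly chosen coordinate by a uniform point of $[0,1]$. The resulting input $\mu$ has the stated support.

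Let $\pi=\frac23$ on $(0,1)$ and $\pi=\frac13$ on $(1,2)$, and put $\psi(t)=(1-|t-1|)/\pi(t)$. Almost everywhere on $[0,2]^d$,
$$q(y)=\Big(1-\varepsilon+\frac\varepsilon d\sum_j\psi(y_j)\Big)\prod_j\pi(y_j).$$
Splitting each interval $[x_j,x_j+1]$ at $1$ shows that $i(x;\mu)$ is analytic in $(x,\varepsilon)$ for small $\varepsilon$. Uniformly on $D$,
$$\partial_ji=\log2+O(\varepsilon),\qquad\nabla^2i=\frac{9\varepsilon}{2d}\,\mathrm{Id}+O(\varepsilon^2).$$
For small $\varepsilon>0$, take $c=i(\cdot\,;\mu)$ and $\bar c=I(\mu)$. Then (2) holds with $\lambda=1$. The constraint is active because $q$ is not constant, so $I(\mu)$ is below the unconstrained capacity $d\log2$. ∎

## IV. Discussion

Theorem 2 determines how far the discreteness result of [5], [6] extends among uniform noises on convex bodies. It holds at all amplitudes for products of scalar channels, even when the concave cost couples the coordinates, and for no other pair $(K,B)$. The obstruction is variation in chord length. Along an edge of the input set, the channel acts as a family of scalar uniform channels whose widths are the chord lengths of $K$. When these widths differ and the edge is longer than the smallest of them, no finite input on the edge is optimal.

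Theorem 3 addresses the $L_1$ problem proposed in [5]. Its closest analogue is the work of Dytso, Al, Poor and Shamai [10], who found the largest radius at which a single sphere is optimal under Gaussian noise. That radius solves an integral equation. Here the critical radius is exactly $1/(d-1)$: the vertices stay optimal for as long as their noise bodies cover all possible outputs. Unlike the discreteness results of [1], [3], [4], our proofs make no use of analytic continuation.

Several questions remain open. For the $L_1$ ball with $d\ge3$, $r>1$ and no cost, we show that the vertices are not optimal, but we do not decide whether the optimal input is discrete. The costs in Case IIb are nearly constant along an edge, and we do not know whether every nonconstant affine cost has the same effect at small budgets. Finally, it would be of interest to describe the support of the atomless part just above $r=1/(d-1)$.
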